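# Optimal Connected k-Subgraphs of a Tree by a Two-Term Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Pathria showed that finding a connected set of $k$ nodes of optimal weight is NP-hard in general graphs, and takes $O(k^2n)$ operations in a tree with $n$ nodes. We give a short proof of the result for trees. It needs no knapsack subroutine and never combines the solutions of two subproblems. It consists of a known two-term recurrence and the fact that a node has fewer than $k$ proper ancestors within distance $k-1$. We also prove the hardness result directly from *Vertex Cover*.

## 0 Introduction

In the *Connected k-Subgraph* problem we are given a graph with $n$ weighted nodes and an integer $1\le k\le n$. Call a set of nodes *connected* if it induces a connected subgraph. The task is to find a connected set of $k$ nodes of largest, or smallest, total weight. Hochbaum and Pathria [HP94], motivated by oil drilling and forestry, proved that the problem is NP-hard and solved it on trees in $O(k^2n)$ time. The latter result, their Theorem 2.1, is our main subject.

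Their algorithm divides the $k$ nodes among the children of each node by solving a multiple-choice knapsack problem, so one dynamic program runs inside another (see also [KPS13, Section 5.2.2]). The shortest earlier proof we know is the folklore version of this method. It absorbs one child at a time, merging two tables by trying every way to split a size between them.

When the solution must contain the root, Johnson and Niemi [JN83] and Cho and Shaw [CS97] showed that no merging is needed. Repeating their method from every node, however, costs $O(kn^2)$. Kumabe, Maehara and Sin'ya [KMS18] treat the unrooted problem without merging, in $O(kn\log n)$ time for a budget of $k$, by means of a heavy-light decomposition. Neither bound is $O(k^2n)$ when $k$ is small.

Our observation is that plain repetition already proves the theorem, provided each run looks only $k-1$ levels down. Each node then takes part in at most $k$ runs. This removes both the merging and the decomposition, and leaves a single recurrence that costs one addition and one comparison per entry. The recurrence is a form of those in [JN83] and [CS97], and we prove it in full. Our contribution is the truncation, which we have not found used for this problem.

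Section 1 proves NP-completeness. Section 2, which is independent of it, proves the theorem for trees. Section 3 is a summary. We do not revisit the approximation algorithms of [HP94].

## 1 Complexity of the Problem

The decision problem asks for a connected $k$-set of weight at least a given threshold, or at most the threshold in the minimization version. In [HP94] its hardness is inherited from *Steiner Tree*, which already contains the connectivity requirement. We start instead from *Vertex Cover*: given a graph $G=(V,E)$ and $1\le t\le |V|$, do some $t$ vertices meet every edge? This problem is NP-complete [Kar72]. The construction is the standard incidence graph with one added node, in the manner of Karp's reduction to *Steiner Tree*.

**Theorem 1.1** *Both versions of the Connected k-Subgraph decision problem are NP-complete, even on bipartite graphs with weights in $\{0,1\}$.*

**Proof:** Size, weight and connectivity can be checked in polynomial time, so both versions are in NP.

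Given $G$ and $t$, let $R=E\cup\{z\}$, where $z$ is a new node. Form a bipartite graph $H$ with sides $V$ and $R$ by joining each $v\in V$ to $z$ and to every edge that contains $v$. Give weight 1 to the nodes of $R$ and weight 0 to those of $V$, and put $k=|R|+t$.

The $k$-sets of weight at least $|R|$ are exactly the sets $R\cup C$ with $C\subseteq V$ and $|C|=t$. If such a set is connected, every $e\in E$ has a neighbor in it, so $C$ is a vertex cover. Conversely, if $C$ is a vertex cover, then every $e\in E$ is adjacent to a node of $C$, and every node of $C$ is adjacent to $z$. Hence $R\cup C$ is connected.

For minimization, exchange the weights 0 and 1 and use the threshold $t$. ■

For planar graphs we use the fact that *Vertex Cover* remains NP-complete when $G$ is planar [GJS76]. The usual route continues through planar *Connected Vertex Cover* [GJ77]. That step can be bypassed by putting a copy of $z$ in every face. The same construction appears in dual form in the work of Gronemann, Nöllenburg and Villedieu on connected face covers [GNV23].

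**Corollary 1.1** *Both versions remain NP-complete on graphs that are both planar and bipartite, with weights in $\{0,1\}$.*

**Proof:** Let $G$ be planar, and compute a plane embedding with face set $\Phi$. Repeat the construction with $R=E\cup\Phi$, joining each $v\in V$ to the edges and faces incident with it. The graph $H$ is bipartite. It is also planar, since it arises by subdividing each edge of $G$ and drawing a star inside each face.

As before, if $R\cup C$ is connected then $C$ is a vertex cover. Conversely, let $C$ be a vertex cover. The faces on the two sides of any edge have a common neighbor in $C$, namely an endpoint of that edge. The dual of a plane graph is connected, so all of $\Phi$ lies in one component of the subgraph induced by $R\cup C$. Every node of $C$ is adjacent to a face, and every $e\in E$ to a node of $C$, so there is no other component. ■

## 2 Optimal Solution on Trees

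In this section the weights $w_v$ may have either sign, so it is enough to maximize. As in [HP94], an addition or comparison of weights counts as one operation. We first treat a rooted problem, and then apply it at every node.

### 2.1 The Closed Set Problem

Call a set of nodes in a rooted forest *closed* if it contains the parent of each of its members that is not a root.

**Instance:** *A node-weighted rooted tree $U$ with $m$ nodes, and an integer $k\ge1$.*

**Optimization Problem:** *For each $j=1,\dots,k$, find the largest weight of a closed $j$-set in $U$.*

Number the nodes $1,\dots,m$ in postorder. If the subtree rooted at $i$ has $s_i$ nodes, then these nodes are $i-s_i+1,\dots,i$. Let $U_i$ be the rooted forest induced by $\{1,\dots,i\}$. Let $F(i,j)$ be the largest weight of a closed $j$-set in $U_i$, or $-\infty$ if there is none.

**Boundary Conditions:** $F(i,0)=0$ for $i\ge0$, and $F(0,j)=-\infty$ for $j\ge1$.

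**Recurrence:** For $1\le i\le m$ and $1\le j\le k$,

$$F(i,j)=\max\{\,F(i-s_i,\;j),\;\; w_i+F(i-1,\;j-1)\,\}.\tag{1}$$

**Solution:** $F(m,1),\dots,F(m,k)$.

**Proof of (1):** A parent is numbered after its children, so $i$ is a root of $U_i$. Its subtree is one component of $U_i$, and the remaining components form $U_{i-s_i}$.

A closed set that omits $i$ omits all descendants of $i$. The closed sets of $U_i$ that omit $i$ are therefore exactly the closed sets of $U_{i-s_i}$. This gives the first term.

A set $X$ that contains $i$ is closed in $U_i$ if and only if $X\setminus\{i\}$ is closed in $U_{i-1}$. Indeed, the only additional requirement in $U_i$ is that a child of $i$ be accompanied by $i$, and $X$ meets it. This gives the second term. ■

Filling the table in increasing order of $i$ takes $km$ evaluations of (1).

### 2.2 Algorithm for Connected Sets in a Tree

Root the input tree $T$ anywhere. For each node $r$, let $T^r$ be the tree formed by $r$ and its descendants at most $k-1$ levels below it. The algorithm is:

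1. For each node $r$, solve the closed set problem on $T^r$.
2. For each $j=1,\dots,k$, return the largest value found for size $j$.

**Correctness.** A nonempty closed set of $T^r$ contains the path from each of its members up to $r$, so it is connected.

Conversely, let $X$ be connected with $1\le|X|\le k$, and let $r$ be a node of $X$ nearest the root of $T$. For each $x\in X$, the path from $r$ to $x$ lies in $X$. It therefore avoids the parent of $r$ and has at most $k$ nodes. So $x$ belongs to $T^r$, and if $x\ne r$ then the parent of $x$ is in $X$. Thus $X$ is a closed set of $T^r$.

**Running time.** A node $v$ belongs to $T^r$ only if $r$ is $v$ or one of its $k-1$ nearest proper ancestors. Hence

$$\sum_r |T^r|\le kn,$$

and (1) is evaluated at most $k^2n$ times in all. (Counting subproblems by ancestors is a familiar device, used for example for tree edit distance in [ZS89].)

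A depth-first search from $r$ that turns back at depth $k-1$ supplies the numbering and the sizes $s_i$ of $T^r$ in $O(|T^r|)$ time. To obtain an optimal set of a given size, recompute the table of the best $r$ and trace (1) backwards. This takes $O(kn)$ operations for each of the $k$ sizes. We have proved:

**Theorem 2.1** *Given a tree with $n$ nodes, arbitrary real node weights, and $1\le k\le n$, connected sets of maximum (or minimum) weight of all the sizes $1,\dots,k$ can be found in a total of $O(k^2n)$ operations.*

## 3 Summary

We have reproved the two theorems of [HP94], together with their bipartite and planar corollaries. Theorem 2.1 allows weights of either sign and handles all sizes up to $k$, so it also covers the variant in which at most $k$ nodes are selected.

On trees, the only decision is whether to take a node or discard its subtree, and the time bound is a count of ancestors. The gain over the merging proof, which is itself short, is that a size is never split among children. We claim no gain in speed. A finer, folklore analysis of merging gives $O(kn)$; see [CT13] for the rooted problem on wavelet trees. We do not know whether a recurrence like (1) can reach that bound for the unrooted problem.
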